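# On the local maxima of the spread of real symmetric matrices with entries in an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maximizers of the spread on the set $S_n[a,b]$ of real symmetric matrices with entries in $[a,b]$. Fallat and Xing conjectured that the global maximum is attained at rank two. We show that for every interval there are exponentially many inequivalent local maximizers of rank proportional to $n$. On $S_n[-1,1]$, the number of inequivalent matrices which maximize the spread within a fixed small distance is $\varphi^{n+o(n)}$, where $\varphi$ is the golden ratio. Almost all of them have spread $(4/\pi+o(1))n$ and rank $(1/\sqrt5+o(1))n$.

## 1 Introduction

Let $n\ge2$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of a real symmetric $n\times n$ matrix $A$. Its spread, introduced by Mirsky [11], is
$$s_n(A)=\lambda_1-\lambda_n .$$
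The letters $u$ and $v$ will denote unit eigenvectors for $\lambda_1$ and $\lambda_n$. Put $M=uu^T-vv^T$ and $\langle X,Y\rangle=\operatorname{tr}XY$. By the Rayleigh principle, every symmetric $B$ satisfies
$$s_n(B)\ge\langle M,B\rangle ,\tag{1}$$
with equality exactly when $u$ and $v$ are eigenvectors for the largest and the smallest eigenvalue of $B$.

For $a<b$, let $S_n[a,b]$ be the set of symmetric matrices with entries in $[a,b]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|E|_1=\sum_{i\le j}|e_{ij}|$. The matrix $E^{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

The global maximum of $s_n$ on $S_n[a,b]$ has been studied by several authors. Zhan [13] showed that for $[-1,1]$ it equals $\sqrt2\,n$ for even $n$ and $\sqrt{2n^2-1}$ for odd $n$. Fallat and Xing [6] conjectured that for every interval it is attained at rank two. Breen, Riasanovsky, Tait and Urschel [4] found its asymptotic value $2n/\sqrt3$ for $[0,1]$, and further cases were verified in [5]. Hou and Lu [8] showed that three blocks suffice to maximize asymptotically any weighted spread of graphs. Biborski [3] proved that every global maximizer is an extreme point of $S_n[a,b]$, and that its matrix $M$ has no zero entry.

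The last result says that a global maximizer is a nondegenerate local one. This suggests a question which we have not found in the literature: *how many local maximizers does the spread have, and what does a typical one look like?*

In **Theorem 2** we extend Biborski's results to a characterization of local maximizers. In **Theorem 4** we show that for every interval their number, up to symmetry, is $e^{\Theta(n)}$, and that exponentially many have rank of order $n$. Our main result is **Theorem 8**. For $[-1,1]$ it gives the exact growth rate, the typical spread and the typical rank of the matrices which are maximal in a neighbourhood of fixed small radius. If the radius may shrink arbitrarily with $n$, we prove only that the growth rate lies between $\varphi=(1+\sqrt5)/2$ and $\sqrt3$.

## 2 The local maximizers of the spread and threshold matrices.

**Definition 1. Stability.** *Let $r>0$. A matrix $A\in S_n[a,b]$ is $r$-stable if $s_n(B)\le s_n(A)$ for all $B\in S_n[a,b]$ with $|B-A|_1\le r$. It is a local maximizer if it is $r$-stable for some $r>0$.*

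Two matrices are *equivalent* if they are similar by a permutation matrix or, when $a=-b$, by a signed permutation matrix. Equivalence preserves spread, rank and $r$-stability.

We need a standard perturbation estimate.

**Lemma 1.** *Suppose that $\lambda_1-\lambda_2\ge g>0$, and let $E$ be symmetric with $\|E\|\le g/4$. Then $\lambda_1(A+E)$ is simple,*
$$0\le\lambda_1(A+E)-\lambda_1-u^TEu\le2\|Eu\|^2/g,$$
*and its unit eigenvector $\tilde u$ can be chosen with $\|\tilde u-u\|\le6\|Eu\|/g$.*

*Proof.* Simplicity follows from Weyl's inequality. Write $\tilde u=\alpha u+x$ with $\alpha\ge0$ and $x\perp u$, and put $\mu=\lambda_1+u^TEu$. Since $x^T(A+E)x\le(\mu-g/2)\|x\|^2$, we have
$$0\le\lambda_1(A+E)-\mu\le2\|x\|\,\|Eu\|-\tfrac g2\|x\|^2\le2\|Eu\|^2/g .$$
In particular $\|x\|\le4\|Eu\|/g$. Finally $\|\tilde u-u\|\le\sqrt2\,\|x\|$. ∎

If also $\lambda_{n-1}-\lambda_n\ge g$, the lemma applies to $-A$ as well, and we obtain
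$$s_n(A+E)\le s_n(A)+\langle M,E\rangle+2\left(\|Eu\|^2+\|Ev\|^2\right)/g.\tag{2}$$

For global maximizers, the sign rule below appears in [6, 7, 13], and its strictness in [3, Corollary 6] and [4, Lemma 2.1]. The idea of varying an entry at which $M$ vanishes comes from the last two papers.

**Theorem 2.** *A matrix $A\in S_n[a,b]$ is a local maximizer if and only if $\lambda_1$ and $\lambda_n$ are simple, $M$ has no zero entry, and*
$$a_{ij}=b\ \text{ if }M_{ij}>0,\qquad a_{ij}=a\ \text{ if }M_{ij}<0.\tag{3}$$
*In particular, every local maximizer is an extreme point of $S_n[a,b]$.*

*Proof.* Under these conditions $\langle M,E\rangle=-\sum_{i,j}|M_{ij}e_{ij}|$ whenever $A+E\in S_n[a,b]$. By (2), $A$ is a local maximizer.

Conversely, let $A$ be a local maximizer, and take any choice of $u$ and $v$. The matrix $A$ is not scalar, since all other matrices have positive spread. Thus $M$ has eigenvalues $1$ and $-1$ and trace zero. By (1), $A$ locally maximizes the linear function $\langle M,\cdot\rangle$, which gives (3).

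Suppose that $M_{ij}=0$, where $i=j$ is allowed. For a small $t\ne0$ of suitable sign, $B=A+tE^{ij}$ lies in $S_n[a,b]$ and gives equality in (1). Hence $u$ and $v$ are eigenvectors of $E^{ij}$, so $M$ commutes with $E^{ij}$. This forces $M_{ki}=M_{kj}=0$ for $k\notin\{i,j\}$. Therefore all off-diagonal entries in rows $i$ and $j$ vanish. We repeat the argument for each pair $(i,k)$ with $k\ne i$. It shows that $M$ is diagonal and commutes with all these $E^{ik}$. So $M$ is scalar, a contradiction.

If $\lambda_1$ were multiple, then for each $i$ we could choose $u$ with $u_i=0$. This gives $M_{ii}<0$ and $a_{ii}=a$. The whole diagonal of $M$ would then be negative for every choice of $u$, although $\operatorname{tr}M=0$. The argument for $\lambda_n$ is symmetric. ∎

We now encode local maximizers by *words* $w\in\{+1,-1\}^n$. A *run* of $w$ is a maximal block of equal consecutive letters, and $R(w)$ is the number of runs. A *turn* is an index $k$ with $w_k\ne w_{k+1}$. Define $A(w)$ by
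$$a_{ij}=\begin{cases}b,&w_{\min(i,j)}=+1,\\ a,&w_{\min(i,j)}=-1.\end{cases}$$
For $[0,1]$ this is the adjacency matrix of a threshold graph with loops. Threshold graphs were connected with the spread in [4].

Rows belonging to one run are equal, and $\det(t_{\min(i,j)})=t_1\prod_i(t_{i+1}-t_i)$. Therefore
$$\operatorname{rank}A(w)=R(w)\qquad\text{if }a_{11}\ne0.\tag{4}$$

For a local maximizer $A$, put $w_i=\operatorname{sign}M_{ii}$ and write
$$(u_i,v_i)=\sigma_i(1,\tau_i)\ \text{ if }w_i=+1,\qquad(u_i,v_i)=\sigma_i(\tau_i,1)\ \text{ if }w_i=-1.\tag{5}$$
Then $\sigma_i\ne0$, $|\tau_i|<1$, and
$$M_{ij}=\begin{cases}w_i\sigma_i\sigma_j(1-\tau_i\tau_j),&w_i=w_j,\\ w_i\sigma_i\sigma_j(\tau_j-\tau_i),&w_i\ne w_j.\end{cases}\tag{6}$$
Order the indices so that $\tau_1\le\dots\le\tau_n$, and call the resulting $w$ *the word of $A$*. Ties occur only between equal letters, and changing the sign of $u$ or $v$ negates all $\tau_i$. So the word is determined up to reversal by the equivalence class of $A$.

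By (6), $M_{ij}$ has the sign of $\sigma_i\sigma_jw_{\min(i,j)}$. Hence $w$ and the signs of the $\sigma_i$ determine the class of $A$. In particular, *there are at most $4^n$ classes of local maximizers, and for $a=-b$ each of them contains a matrix $A(w)$.*

The spectra of threshold matrices can be computed along the word; see [1, 9, 10]. We use the following form of this idea. For an eigenvector $u$ of $A(w)$ with eigenvalue $\lambda\ne0$, and for $0\le k\le n$, define
$$\lambda p_k=\sum_{j\le k}a_{jj}u_j+b\sum_{j>k}u_j,\qquad\lambda q_k=\sum_{j\le k}a_{jj}u_j+a\sum_{j>k}u_j.\tag{7}$$
Then $ap_0=bq_0$, $p_n=q_n$, and
$$\begin{aligned}u_k=p_k=p_{k-1},\quad q_k&=q_{k-1}+(b-a)u_k/\lambda&&\text{if }w_k=+1,\\ u_k=q_k=q_{k-1},\quad p_k&=p_{k-1}-(b-a)u_k/\lambda&&\text{if }w_k=-1.\end{aligned}\tag{8}$$
Conversely, every solution of (8) with these two boundary conditions satisfies $A(w)u=\lambda u$. Indeed, summing (8) gives $\lambda(p_0-q_0)=(b-a)\sum u_j$. This yields (7) for $k=0$, and then for all $k$ by induction.

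Suppose that $\lambda_n<0<\lambda_1$. Let $p_k,q_k$ correspond to $u$, let $p_k',q_k'$ correspond to $v$, and put
$$d_k=p_kq_k-p_k'q_k'.$$
By (8), we have $d_k=M_{k,k+1}$ at every turn, $d_n=M_{nn}$, and
$$d_k-d_{k-1}=w_k(b-a)\left(\frac{u_k^2}{\lambda_1}+\frac{v_k^2}{|\lambda_n|}\right).\tag{9}$$
Thus $d_k$ is a walk which rises on pluses and falls on minuses. If $A(w)$ is a local maximizer, then $w_kd_k>0$ at every turn by Theorem 2: the peaks of the walk are positive and its valleys are negative. The next lemma is a converse.

**Lemma 3.** *Let $A(w)$ have simple extreme eigenvalues $\lambda_n<0<\lambda_1$, with $u_k>0$ whenever $w_k=+1$ and $v_k>0$ whenever $w_k=-1$. Suppose that $w_1M_{11}>0$, $w_nM_{nn}>0$, and $w_kd_k>0$ at every turn. Then $A(w)$ is a local maximizer and $w$ is its word.*

*Proof.* Define $\sigma_i>0$ and $\tau_i$ by (5), so that (6) holds. The sequence $\tau_k$ is constant on runs. At a turn we have $\sigma_k\sigma_{k+1}(\tau_{k+1}-\tau_k)=w_kd_k>0$. The conditions at the two ends give $|\tau_1|,|\tau_n|<1$, so all $|\tau_k|<1$. By (6), $w_{\min(i,j)}M_{ij}>0$ for all $i,j$, and Theorem 2 applies. ∎

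*Example 1.* Let $w$ consist of $h$ pluses followed by $n-h$ minuses, where $0<h<n$, $b>0$ and $hb>(n-h)a$. The nonzero eigenvalues of $A(w)$ are those of
$$\begin{bmatrix}hb&b\sqrt{h(n-h)}\\ b\sqrt{h(n-h)}&(n-h)a\end{bmatrix},$$
and they have opposite signs. For some $\psi\in(0,\pi/4)$ depending on $h/n$,
$$(u_k,v_k)=\frac{(\cos\psi,-\sin\psi)}{\sqrt h}\quad(k\le h),\qquad(u_k,v_k)=\frac{(\sin\psi,\cos\psi)}{\sqrt{n-h}}\quad(k>h).\tag{10}$$
So $A(w)$ is a local maximizer of rank two. For $[0,1]$ and $h=1$, its spread is only $\sqrt{4n-3}$.

## 3 The number of local maximizers on $S_n[a,b]$.

Replacing $A$ by $-A$ if necessary, we assume $|a|\le b$. Fix $\kappa\in(0,1)$ with $\kappa b>(1-\kappa)a$, and let $A^\circ$ be the matrix of Example 1 with $h=\lfloor\kappa n\rfloor$. Up to rounding, the matrix proposed by Fallat and Xing is the case $\kappa=(a+2b)/(a+3b)$.

**Theorem 4.** *For every $\gamma>0$ there is $c_0>0$ such that, for large $n$, $S_n[a,b]$ contains at least $e^{c_0n}$ inequivalent local maximizers $A$ with*
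$$\operatorname{rank}A\ge c_0n,\qquad|s_n(A)-s_n(A^\circ)|\le\gamma n.$$
*In particular, the number of classes of local maximizers is $e^{\Theta(n)}$.*

*Proof.* Let $\delta>0$ be small. Let $W$ be the set of words which begin with $h$ pluses and have exactly $\lfloor\delta n\rfloor$ further pluses. The constants $c,C$ below depend only on $a,b,\kappa$.

*Step 1. Estimates on $W$.* For $w\in W$, the matrices $A(w)$ and $A^\circ$ differ only in $\lfloor\delta n\rfloor$ rows and columns. Hence $\|A(w)-A^\circ\|\le C\sqrt\delta\,n$. For small $\delta$ this gives the required bound on the spread, and it shows that both extreme spectral gaps of $A(w)$ are at least $cn$.

By Lemma 1, $u$ and $v$ are within $C\sqrt\delta$ of the vectors (10). By (7) and the Cauchy–Schwarz inequality, $p_k,q_k,p_k',q_k'$ are then within $C\sqrt{\delta/n}$ of their values for $A^\circ$. For $A^\circ$, every $p_k$ lies between $u_1$ and $u_n$, and $q_k'=v_n$ for $k\ge h$. Consequently, if $\delta$ is small, every $w\in W$ satisfies
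$$u_k\ge c/\sqrt n\ \text{ if }w_k=+1,\qquad v_k\ge c/\sqrt n\ \text{ if }w_k=-1,\qquad|u_k|,|v_k|\le C/\sqrt n,$$
and, by (9) and (10),
$$M_{11}>0,\qquad d_h\ge\frac cn,\qquad d_n\le-\frac cn,\qquad\frac c{n^2}\le w_k(d_k-d_{k-1})\le\frac C{n^2}.\tag{11}$$

*Step 2. A walk which stays near zero.* Choose $w\in W$ which *minimizes* $s_n(A(w))$. Exchanging the letters $w_t$ and $w_{t+1}$ at a turn $t>h$ gives another word of $W$. Its matrix is permutation similar to $A(w)-w_t(b-a)E^{t,t+1}$. By (2) and minimality,
$$w_td_t\le C/n^2\quad\text{at every turn }t>h.\tag{12}$$
If $w_{h+1}=+1$, the first turn would violate (12), because $d_h\ge c/n$. If $w_n=+1$, the last turn would violate it, because $d_n\le-c/n$. So $w_{h+1}=w_n=-1$.

Let $I=\{t_0+1,\dots,t_1\}$ be the shortest interval containing all the further pluses. Then $t_0$ and $t_1$ are turns greater than $h$. Inequality (12) bounds the peaks from above and the valleys from below, so
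$$|d_t|\le C/n^2\qquad(t_0\le t\le t_1).\tag{13}$$
By (11) and (13), there is a constant $L_0$ such that every subinterval of $I$ of length $\ell\ge L_0$ contains at least $c\ell$ letters of each sign. In particular $\lfloor\delta n\rfloor\le|I|\le C\delta n$.

*Step 3. Rearranging the letters.* Let $L\ge L_0$ be a large integer, and take $\delta\le L^{-2}$. Cut $I$ into $K=\lfloor|I|/(3L)\rfloor$ intervals with lengths in $[3L,6L)$. Split each of them into two blocks, the first of length either $L$ or $2L$. In each first block, move the minuses before the pluses. In each second block, move the pluses before the minuses.

The $2^K$ choices give distinct words $\tilde w\in W$, because a first block of length $2L$ contains more minuses than one of length $L$. The word $\tilde w$ has one turn at $h$, one inside each block, and no others. By (4), $A(\tilde w)$ has rank $2K+2$.

After a permutation within the blocks, $A(\tilde w)$ becomes $A(w)+E$. Here $E$ is supported on $I\times I$ and is block diagonal with blocks of order at most $5L$. Thus $\|E\|\le CL$ and
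$$\|Eu\|,\ \|Ev\|\le CL\sqrt\delta\le C.$$
By Lemma 1, the extreme eigenvalues move by at most $C$, and their eigenvectors by at most $C/n$ in norm.

If $t$ is an endpoint of a block, or $t=t_0$, the permutation preserves $\{1,\dots,t\}$. By (7), each of $p_t,q_t,p_t',q_t'$ then changes by at most $Cn^{-3/2}$. Hence (13) gives $|\tilde d_t|\le C/n^2$ at these points, with $C$ independent of $L$.

The turn $t$ inside a block is reached from the beginning of that block by at least $cL$ steps in one direction. By (11), applied to $\tilde w$, we get $\tilde w_t\tilde d_t\ge(cL-C)/n^2$. This is positive once $L$ is large enough. The remaining hypotheses of Lemma 3 hold by Step 1.

So each $A(\tilde w)$ is a local maximizer with word $\tilde w$. These matrices form at least $2^{K-1}$ classes, and $K\ge\delta n/(4L)$ for large $n$. The upper bound $4^n$ was shown in Section 2. ∎

## 4 The number of local maximizers on $S_n[-1,1]$.

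From now on $a=-1$ and $b=1$. Put $z_k=p_k+\mathrm iq_k$ and $\varepsilon=1/\lambda$. Then (8) and its boundary conditions become
$$z_k=z_{k-1}+\mathrm i\varepsilon(z_{k-1}+w_k\bar z_{k-1}),\qquad z_0\in\mathbb Re^{-\mathrm i\pi/4},\quad z_n\in\mathbb Re^{\mathrm i\pi/4}.\tag{14}$$
Since $p_0=-q_0$, we also have $d_0=-M_{11}$.

We first show that for a well balanced word, the walk $d_k$ is a rescaled copy of the walk with steps $w_k$, up to a small fraction of one step.

**Lemma 5.** *Let $x_0,\dots,x_n$ be real numbers with $x_k-x_{k-1}=w_k$. Suppose that, as $n\to\infty$,*
$$\eta:=n^{-2}\Big(\max_kx_k^2+\max_k|x_0+\dots+x_k|\Big)=o(1/n).$$
*Then $A(w)$ has extreme eigenvalues $\pm(2/\pi+o(1))n$, and its other eigenvalues have modulus at most $n/2$. The entries of $u$ and $v$ are $O(n^{-1/2})$. Their signs can be chosen so that $u_k\ge c/\sqrt n$ on pluses and $v_k\ge c/\sqrt n$ on minuses. Moreover, uniformly in $k$,*
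$$d_k=\frac{2\pi}{n^2}\,(x_k+o(1)).\tag{15}$$

*Proof.* Put $X=\max|x_k|\ge1/2$, and let $|\varepsilon|\le2/n$. In the recurrence (14) substitute
$$z_k=\zeta_k+\mathrm i\varepsilon x_k\bar\zeta_k .$$
This real-linear substitution is invertible and preserves both lines $\mathbb Re^{\pm\mathrm i\pi/4}$. Start from $\zeta_0=e^{-\mathrm i\pi/4}$. Each step multiplies $|z_k|$ by at most $1+4/n$, so all $z_k$ and $\zeta_k$ are bounded.

With $\zeta=\zeta_{k-1}$ and $\Delta=\zeta_k-\zeta_{k-1}$, the recurrence reads
$$\Delta+\mathrm i\varepsilon x_k\bar\Delta=Y,\qquad Y=\mathrm i\varepsilon\zeta-\varepsilon^2x_{k-1}\bar\zeta+\varepsilon^2w_kx_{k-1}\zeta .$$
Its solution is $\Delta=(Y-\mathrm i\varepsilon x_k\bar Y)/(1-\varepsilon^2x_k^2)$, which is $O(1/n)$. Since $2w_kx_{k-1}=x_k^2-x_{k-1}^2-1$, we obtain
$$\zeta_k=e^{\mathrm i\varepsilon}\zeta_{k-1}+\tfrac12\varepsilon^2(x_k^2-x_{k-1}^2)\zeta_{k-1}-\varepsilon^2(x_k+x_{k-1})\bar\zeta_{k-1}+O(X^2/n^3).$$
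Multiply by $e^{-\mathrm i\varepsilon k}$ and sum. The sequences $e^{-\mathrm i\varepsilon k}\zeta_{k-1}$ and $e^{-\mathrm i\varepsilon k}\bar\zeta_{k-1}$ are bounded and have total variation $O(1)$. Summation by parts therefore gives, uniformly in $k$ and $\varepsilon$,
$$\zeta_k=e^{\mathrm i(\varepsilon k-\pi/4)}+O(\eta).\tag{16}$$

The boundary condition at $n$ says that $\operatorname{Im}(e^{-\mathrm i\pi/4}\zeta_n)=-\cos(\varepsilon n)+O(\eta)$ vanishes. By continuity it holds at some $\varepsilon_\pm=\pm\frac\pi{2n}(1+O(\eta))$. So $1/\varepsilon_\pm$ are eigenvalues of $A(w)$. The squares of all eigenvalues add up to $n^2$, and $1-8/\pi^2<1/4$. This proves the assertions on the spectrum.

Put $\theta_k=\frac{\pi k}{2n}-\frac\pi4$. By (16), $\zeta_k=\cos\theta_k+\mathrm i\sin\theta_k+O(\eta)$ for $\varepsilon_+$. For $\varepsilon_-$ we negate the solution and get $\zeta_k=\sin\theta_k+\mathrm i\cos\theta_k+O(\eta)$. In the two cases,
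$$z_k^2=\pm\cos2\theta_k+\mathrm i(\sin2\theta_k+2\varepsilon_\pm x_k)+O(\eta),\qquad|z_k|^2=1+2\varepsilon_\pm x_k\sin2\theta_k+O(\eta).$$

The square of the $k$-th entry of the eigenvector is $\frac12(|z_k|^2+w_k\operatorname{Re}z_k^2)$. One summation by parts gives $\varepsilon_\pm\sum x_k\sin2\theta_k=O(n\eta)$. Two summations by parts, using $\cos2\theta_0=\cos2\theta_n=0$, give $\sum w_k\cos2\theta_k=O(n\eta)$. Hence both eigenvectors have squared norm $\frac n2(1+O(\eta))$.

Since $\cos\theta_k\ge1/\sqrt2$, the bounds on the entries of $u$ and $v$ follow. Finally $p_kq_k=\frac12\operatorname{Im}z_k^2$, so after normalization
$$d_k=\tfrac1n\big(2(\varepsilon_+-\varepsilon_-)x_k+O(\eta)\big),$$
which is (15). ∎

For the upper bound we examine short pieces of a word. Draw a word $y$ of length $\ell$ as a lattice path $(i_k,j_k)$, where $i_k$ and $j_k$ count the pluses and the minuses among the first $k$ letters. Consider the functions
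$$f(i,j)=f_0+\alpha i-\beta j,\qquad\alpha,\beta\ge0,\quad\alpha+\beta=1.$$
Let $G_\ell$ be the set of words $y$ such that, for some $f$, we have $y_kf(i_k,j_k)\ge0$ at every turn. Define $G_\ell^*$ in the same way with strict inequalities. Put
$$S(y)=\sum_ky_k,\qquad\rho(\xi)=\frac{\xi+\sqrt{\xi^2+4}}2,\qquad\nu=\frac\varphi{\sqrt{\rho(2)}}.$$
Then $\rho(1)=\varphi$ and $1<\nu<\varphi$.

The count below uses the same matrix products as the classical fact that the largest entries in the rows of Stern's diatomic array are Fibonacci numbers (see [12]).

**Lemma 6.** *There is an absolute constant $C$ such that, for $\ell\ge2$ and $\xi\in[\frac12,2]$,*
$$|G_\ell|\le\ell^C3^{\ell/2},\qquad\sum_{y\in G_\ell^*}\xi^{R(y)}\le\ell^C\rho(\xi)^\ell,\qquad\sum_{y\in G_\ell^*}\nu^{|S(y)|}\le\ell^C\varphi^\ell .$$

*Proof.* The $O(\ell^4)$ words with at most five runs can be ignored. Call a run *inner* if it is neither the first nor the last. The function $f$ vanishes somewhere on the segment representing each inner run.

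If $\alpha=0$, then $f$ would vanish on two inner runs of pluses while decreasing strictly between them, which is impossible. So $\alpha>0$, and likewise $\beta>0$. Thus $\Lambda=\{f=0\}$ is a line of positive slope, and each inner run meets it in exactly one point. These points move monotonically along $\Lambda$. For $y\in G_\ell^*$ we shift $\Lambda$ slightly, so that it avoids the lattice points of $[0,\ell]^2$.

We fix the signs of $f$ at these lattice points, the grid lines carrying the first and the last inner run, and the length of the last run. The signs correspond to a face of an arrangement of $O(\ell^2)$ lines in the $(f_0,\alpha)$-plane. So there are only $\ell^{O(1)}$ choices of these data.

Let $P$ and $P'$ be the points where the two chosen grid lines meet $\Lambda$. The data determine which grid lines the segment $PP'$ meets, and in which order. Suppose it meets $t$ of them, and the numbers of horizontal and vertical ones differ by $m$. Each of these two numbers is within $1$ of the corresponding coordinate of $P'-P$. It follows that
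$$t\le\ell+2,\qquad|S(y)|\le\ell-t+m+4.\tag{17}$$

The word is determined by the grid lines carrying its inner runs. They form a subsequence of these $t$ lines which is alternately horizontal and vertical. We count such subsequences with weight $\xi$ per chosen line, recording which direction is required next. The two directions have transfer matrices
$$H=\begin{bmatrix}1&\xi\\0&1\end{bmatrix}\quad\text{and}\quad H^T,\qquad\text{with}\quad\|H\|=\rho(\xi).$$
The weighted count is at most twice the norm of the product of these matrices. This proves the second inequality.

Now let $\xi=1$, and group the $t$ lines into consecutive pairs. At least $(m-1)/2$ pairs consist of parallel lines. Such a pair contributes the norm $\rho(2)=\varphi^2\nu^{-2}$. So there are at most $2\varphi^t\nu^{1-m}$ words with the given data. Together with (17) and $\nu<\varphi$, this proves the third inequality.

For $y\in G_\ell$, the line $\Lambda$ may pass through a lattice point. Of the two grid lines through that point, the path uses none, one, or both in either order. Their joint transfer matrix is $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, of norm $3$. Since $\varphi<\sqrt3$, the first inequality follows. ∎

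**Lemma 7.** *Fix $\ell$ and $r\in(0,2]$, and let $n$ be large. Suppose that $A(w)$ is a local maximizer and that $w$ has at least $n/8$ letters of each sign. Then any $\ell$ consecutive letters of $w$ form a word of $G_\ell$. If $A(w)$ is $r$-stable, they form a word of $G_\ell^*$.*

*Proof.* The principal submatrices of $A(w)$ on the pluses and on the minuses are constant. Hence $n/8\le\lambda_1,|\lambda_n|\le n$. By (7) and (8), the numbers $p_k,q_k,p_k',q_k'$ are $O(n^{-1/2})$ and have increments $O(n^{-3/2})$. By (14), the moduli $|z_k|$ belonging to $u$ agree up to constant factors. Since $\sum|z_k|^2\ge\|u\|^2=1$, we get $|z_k|^2\ge c/n$.

Let $y=(w_{k+1},\dots,w_{k+\ell})$, and put
$$\alpha_k=2\left(\frac{p_k^2}{\lambda_1}+\frac{p_k'^2}{|\lambda_n|}\right),\qquad\beta_k=2\left(\frac{q_k^2}{\lambda_1}+\frac{q_k'^2}{|\lambda_n|}\right),\qquad f(i,j)=\frac{d_k+\alpha_ki-\beta_kj}{\alpha_k+\beta_k}.$$
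Then $c/n^2\le\alpha_k+\beta_k\le C/n^2$, and (9) gives
$$f(i_t,j_t)=\frac{d_{k+t}}{\alpha_k+\beta_k}+O(\ell^2/n)\qquad(0\le t\le\ell).\tag{18}$$
Hence $y_tf(i_t,j_t)\ge-C\ell^2/n$ at every turn of $y$.

A word with at most one turn always lies in $G_\ell^*$. If $y$ has at least two turns, the inequalities at two consecutive turns bound $f_0$. If such a $y$ occurs for infinitely many $n$, a subsequence of the functions $f$ therefore converges, and its limit shows that $y\in G_\ell$. There are only finitely many words of length $\ell$, so the first assertion follows.

Now let $A(w)$ be $r$-stable, and let $t$ be a turn of $w$. Put $E=-rw_tE^{t,t+1}$, $B=A(w)+E$ and $\mu=u^TBu$. The matrix $(\lambda_1(B)I-B)(B-\lambda_n(B)I)$ is positive semidefinite. This gives the inequality of Bhatia and Davis [2],
$$(\lambda_1(B)-\mu)(\mu-\lambda_n(B))\ge\|Bu\|^2-\mu^2 .$$
For large $n$, its right-hand side is
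$$\|Eu\|^2-(u^TEu)^2=r^2(u_t^2+u_{t+1}^2-4u_t^2u_{t+1}^2)\ge\tfrac12r^2|z_t|^2 .$$
Since $\mu-\lambda_n(B)\le2n$, stability yields
$$0\ge s_n(B)-s_n(A(w))\ge\lambda_1(B)-\mu+\langle M,E\rangle\ge\frac{r^2|z_t|^2}{4n}-2rw_td_t .$$
So $w_td_t\ge cr/n^2$ at every turn. By (18), $y\in G_\ell^*$ for large $n$. ∎

Let $N(n)$ be the number of classes of local maximizers on $S_n[-1,1]$, and let $N_r(n)$ be the number of classes of $r$-stable matrices.

**Theorem 8.** *There are absolute constants $c,r_0>0$ such that, for every fixed $r\in(0,r_0]$ and large $n$,*
$$c\,\varphi^n\le N_r(n)\le\varphi^{n+o(n)},\qquad c\,\varphi^n\le N(n)\le3^{n/2+o(n)}.$$
*Moreover, for every $\gamma>0$, all but an exponentially small proportion of the classes of $r$-stable matrices $A$ satisfy*
$$\left|\frac{s_n(A)}n-\frac4\pi\right|\le\gamma,\qquad\left|\frac{\operatorname{rank}A}n-\frac1{\sqrt5}\right|\le\gamma .$$

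*Proof.* *Step 1. The lower bound.* Take a composition $n-1=\ell_1+\dots+\ell_m$ into odd parts. The number of such compositions is the Fibonacci number $F_{n-1}$. Define $x_0,\dots,x_n$ as follows. Start with $x_0=-\frac12$. For $j=1,\dots,m$ append the $\ell_j$ numbers
$$(-1)^{j-1}\left(\tfrac12,\tfrac32,\dots,\tfrac{\ell_j}2,\dots,\tfrac32,\tfrac12\right),$$
whose sum is $(-1)^{j-1}(\ell_j^2+1)/4$. Finish with $x_n=(-1)^m/2$.

The increments form a word $w$, and different compositions give different words. By construction,
$$w_1x_0=-\tfrac12,\qquad w_nx_n=\tfrac12,\qquad w_kx_k\ge\tfrac12\ \text{ at every turn}.\tag{19}$$

Let $\ell_1,\ell_2,\dots$ be independent random variables with $\mathbb P(\ell_j=\ell)=\varphi^{-\ell}$ for odd $\ell$. Some partial sum equals $n-1$ with probability $F_{n-1}\varphi^{1-n}$, which tends to $1/\sqrt5$. Conditioned on this event, we get a uniformly random composition.

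With probability $1-o(1)$, the first $n$ variables are at most $\log^2n$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the first $n$ partial sums of $(-1)^j(\ell_j^2+1)$ have modulus at most $n^{2/3}$. Hence $\eta=O(n^{-4/3})$ for $(1-o(1))F_{n-1}$ of our words.

For these words, (15) and (19) show that $w_1M_{11}=-w_1d_0$, $w_nM_{nn}=w_nd_n$ and all $w_kd_k$ at turns are at least $c/n^2$. By Lemmas 3 and 5, $A(w)$ is a local maximizer with word $w$. This gives at least $(\frac12-o(1))F_{n-1}$ classes.

It remains to check their stability. In (5), all $\sigma_k$ are of order $n^{-1/2}$. So $1-\tau_1^2$, $1-\tau_n^2$ and the jumps of $\tau_k$ at turns are at least $c/n$. By (6), $|M_{ij}|\ge c/n^2$ for all $i,j$. Also $\|Eu\|,\|Ev\|\le C|E|_1/\sqrt n$ for every symmetric $E$. If $A(w)+E\in S_n[-1,1]$ and $|E|_1\le2$, then (2) gives
$$s_n(A(w)+E)-s_n(A(w))\le n^{-2}\left(-c|E|_1+C|E|_1^2\right).$$
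Thus $A(w)$ is $r_0$-stable for an absolute constant $r_0\in(0,2]$.

*Step 2. The upper bounds.* Every class contains a matrix $A(w)$, so it suffices to count words. By the entropy bound for binomial coefficients, at most $2\cdot1.46^n$ words have fewer than $n/8$ letters of some sign. Since $1.46<\varphi$, we may discard them.

Fix $\ell$, and cut each remaining word into $\lfloor n/\ell\rfloor$ pieces $y^j$ of length $\ell$ and a shorter remainder. Lemmas 6 and 7 give
$$N(n)\le C_\ell\,\ell^{Cn/\ell}\,3^{n/2},$$
where $C_\ell$ depends only on $\ell$. As $\ell$ is arbitrary, $N(n)\le3^{n/2+o(n)}$.

Let $\mathcal W$ be the set of remaining words for which $A(w)$ is $r$-stable, and put $D(w)=\max_k|w_1+\dots+w_k|$. We have
$$\Big|R(w)-\sum_jR(y^j)\Big|\le\frac n\ell+\ell,\qquad D(w)\le\ell+\sum_j|S(y^j)|.$$
The same argument with $G_\ell^*$ now gives, for $\xi\in[\frac12,2]$,
$$\sum_{w\in\mathcal W}\xi^{R(w)}\le\rho(\xi)^ne^{o(n)},\qquad\sum_{w\in\mathcal W}\nu^{D(w)}\le\varphi^ne^{o(n)}.\tag{20}$$
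For $\xi=1$ this is the required bound on $N_r(n)$.

*Step 3. The typical rank and spread.* We have $\log\rho(e^t)=\log\varphi+t/\sqrt5+O(t^2)$. Apply Markov's inequality to the first sum in (20), with $\xi=e^{\pm t}$ and $t>0$ small. It shows that at most $\varphi^ne^{-c'n}$ words of $\mathcal W$ have $|R(w)-n/\sqrt5|>\gamma n$, where $c'=c'(\gamma)>0$. With (4) and Step 1, this proves the assertion on the rank.

Fix $\delta>0$. By the second sum in (20), all but an exponentially small proportion of the classes contain a matrix $A(w)$ with $D(w)\le\delta n$. We compare such a $w$ with the alternating word $w^*$.

Match the $i$-th plus of $w$ with the $i$-th plus of $w^*$, and do the same for the minuses. Only $O(\delta n)$ indices remain unmatched. If $|i-j|>\delta n+1$, the $i$-th plus and the $j$-th minus occur in the same order in both words. So, after a permutation, $A(w)$ and $A(w^*)$ differ in $O(\delta n^2)$ entries. By Weyl's inequality, their spreads differ by $O(\sqrt\delta\,n)$.

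Lemma 5 with $x_k=\pm\frac12$ gives $s_n(A(w^*))=(4/\pi+o(1))n$. Choosing $\delta$ small in terms of $\gamma$ completes the proof. ∎

In view of Zhan's theorem, a typical class of stable local maximizers attains asymptotically the fraction $2\sqrt2/\pi\approx0.9003$ of the global maximum.

Stability was needed only to exclude turns at which $d_k$ is extremely close to zero. Such turns produce the matrix of norm $3$ in Lemma 6. We have not been able to show that they are too rare to affect the growth rate, but we expect this to be so.

**Conjecture.** *$N(n)=\varphi^{n+o(n)}$.*
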